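# Nearly optimal data reduction for clustering binary fingerprint vectors with a bounded number of missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarized DNA array data consist of fingerprint vectors over 0, 1 and a missing value $N$. Figueroa, Borneman and Jiang proposed to partition such vectors into as few clusters of mutually compatible vectors as possible. We ask how many vectors are needed to determine the optimal clusterings. Fix a bound $p\ge2$ on the number of missing values per vector, and let $k$ be the optimal number of clusters. A standard sunflower argument reduces the data to $O(k^{p+1})$ vectors. We give a polynomial-time algorithm that reduces them to $k^{p+o(1)}$ vectors and preserves all optimal solutions. It follows that $k^{p+o(1)}$ of the original vectors already require $k$ clusters. The exponent $p$ is best possible: some instances have $\Omega(k^p)$ indispensable vectors, and there is no kernel with $O(k^{p-\epsilon})$ vectors unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. These results hold for every fixed alphabet. When the alphabet is part of the input, the corresponding exponent is $p+1$. For a fixed alphabet and fixed $\epsilon>0$, we also show that $k(\log k)^{O(1)}$ vectors suffice if the optimum may grow by a factor of $1+\epsilon$.

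**Keywords:** oligonucleotide fingerprinting, missing values, kernelization, sunflower, Helly-type theorem

## 1 Introduction

In oligonucleotide fingerprinting, a library of DNA clones is hybridized with a series of short probes, and each clone is described by its vector of signals. Figueroa, Borneman and Jiang [9] treat these signals discretely. A signal is recorded as 1 or 0 if it is clear, and as $N$ otherwise. Two vectors are *compatible* if they agree wherever both are known. The task is to partition the vectors into the fewest clusters of mutually compatible vectors. With at most $p$ missing values per vector, this problem is called BCMV($p$). Geometrically, each vector is a subcube of dimension at most $p$, and one seeks the fewest points that meet all the subcubes.

The algorithm of [9] has two kinds of steps. A *safe* step removes a maximal clique of compatible vectors, one of which lies in no other maximal clique. When no safe step is available, a greedy step is taken. This suggests asking how far safe steps of any kind can go. If $k$ clusters suffice, to how few vectors can the data be reduced in polynomial time without affecting the answer? The question also has a purely combinatorial side. If $k$ clusters are necessary, how many clones must be exhibited to prove it?

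In this paper, we determine the exponent of $k$ in both questions for every fixed $p\ge2$. The standard tool is the *sunflower rule*: if $k+1$ subcubes pairwise intersect in the same subcube, replace them by that subcube. This leaves $O(k^{p+1})$ vectors, however many signal levels are distinguished. We show that the exponent $p+1$ is correct when the number of levels is unbounded, but that it drops to $p$ for binary data, or for any fixed number of levels. Table 1 summarizes the bounds.

| | Fixed alphabet | Alphabet part of the input |
|---|---|---|
| Vectors left by a polynomial-time reduction | $k^{p+o(1)}$ | $O(k^{p+1})$ |
| Indispensable vectors in some instances | $\Omega(k^p)$ | $\Omega(k^{p+1})$ |
| No kernel with this many vectors, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ | $O(k^{p-\epsilon})$ | $O(k^{p+1-\epsilon})$ |

Table 1: Bounds for fixed $p\ge2$ and $\epsilon>0$.

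The upper left entry is the main result. Our algorithm reaches an exact reduction through a sequence of inexact ones. Each inexact reduction yields a list of candidates that contains most of every optimal solution, and these lists make the later reductions more accurate. The process ends when the additive error falls below one. Stopping early gives a $(1+\epsilon)$-approximate reduction of nearly linear size.

After a review of related work, Section 2 sets up the problem and proves the sunflower bound. Section 3 presents and analyzes the new algorithm. Section 4 contains the lower bounds, and Section 5 lists some open questions.

### 1.1 Previous Related Work on Fingerprint Clustering and Data Reduction

BCMV(1) is solvable in polynomial time [9], whereas BCMV(2) is NP-hard [10] and APX-hard [2]. Ganian *et al.* [12] study the problem, without the bound $p$, under the name DISTINCT ROW MATRIX COMPLETION. Their parameter is the number of rows and columns needed to cover all missing entries. Eiben *et al.* [7] use this parameter, together with others, in kernels for related clustering problems. It is not bounded by any function of $k$ and $p$. We know of no earlier study of kernels for BCMV($p$) in terms of the number of clusters.

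BCMV($p$) is a case of $d$-HITTING SET with $d=2^p$. That problem has a kernel with $O(k^d)$ sets, and the exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [6]. The recent near-linear kernel of Sheng and Xiao [18] bounds the number of elements, whereas fingerprints correspond to sets. Fomin *et al.* [11] study approximate kernels for $d$-HITTING SET, and obtain ratio $1+\epsilon$ for two special cases arising from graphs.

The closest earlier bounds use dimension in place of cardinality. Langerman and Morin [15] give kernels for geometric covering problems in this way, and Lovász [17] gives Helly-type bounds for piercing flats. For $p$-dimensional objects, these methods lead to the exponent $p+1$. We therefore regard Theorem 2.6 below as known in substance. For covering points by lines in the plane, the kernel of this type is essentially tight [14]. For general boxes, piercing by $k$ points need not have any finite Helly number [4].

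Several ingredients of our proofs come from elsewhere. Lemma 3.2 uses the halving argument of online learning [16], in a manner similar to the error-tolerant tries of Cole, Gottlieb and Lewenstein [3]. Our lower bounds use cross-composition [1, 6], with the inputs arranged in a table as in Dell and Marx [5]. Vertex cover constraints were encoded by vectors with two missing values in [2].

## 2 The Clustering Problem and the Sunflower Bound

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. BCMV($p$) is the case $q=2$. A *fingerprint vector* is an element $f$ of $(\Sigma\cup\{N\})^L$ with at most $p$ entries equal to $N$. We write $N(f)$ for the set of positions of these entries. The set $R(f)\subseteq\Sigma^L$ of *resolved vectors* of $f$ consists of all ways to fill them in. For a set $F$ of fingerprint vectors, let $R(F)=\bigcup_{f\in F}R(f)$.

A set $T\subseteq\Sigma^L$ *covers* $F$ if it meets $R(f)$ for every $f\in F$. Let $\mathrm{opt}(F)$ be the least size of a cover. Fingerprint vectors are mutually compatible exactly when they have a common resolved vector, so $\mathrm{opt}(F)$ is also the least number of clusters.

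A *kernel with $s(k)$ vectors* is a polynomial-time map from pairs $(F,k)$ to pairs $(F',k')$ of the same problem, such that $|F'|\le s(k)$, and $\mathrm{opt}(F)\le k$ if and only if $\mathrm{opt}(F')\le k'$. The length of the vectors can then be bounded as well, by keeping one position of conflict for each incompatible pair. Throughout, $p$ is a constant and logarithms have base 2.

Our reductions only fill in missing values and discard vectors that become redundant.

**Definition 2.1** *A set $G$ of fingerprint vectors is a* refinement *of $F$ if $R(G)\subseteq R(F)$ and, for every $f\in F$, some $g\in G$ satisfies $R(g)\subseteq R(f)$. The refinement is* faithful *if $F$ and $G$ have the same optimal covers.*

Every cover of a refinement $G$ covers $F$. Hence $G$ is faithful as soon as every optimal cover of $F$ covers $G$. Call $f\in F$ *indispensable* if $\mathrm{opt}(F\setminus\{f\})<\mathrm{opt}(F)$.

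**Lemma 2.2** *A faithful refinement $G$ of $F$ contains every indispensable vector of $F$.*

**Proof:** Let $f$ be indispensable, and let $T$ be a cover of $F\setminus\{f\}$ of size $\mathrm{opt}(F)-1$. Then $T$ misses $R(f)$. Choose $g\in G$ with $R(g)\subseteq R(f)$. For every $r\in R(f)$, the set $T\cup\{r\}$ is an optimal cover of $F$, so it meets $R(g)$. This forces $r\in R(g)$. Thus $g=f$. $\square$

**Definition 2.3** *For $D\ge2$, a $D$-*sunflower *with* core *$g$ is a set of $D$ fingerprint vectors, all with the same number of $N$'s, such that $R(f)\cap R(f')=R(g)$ for any two distinct members $f,f'$. It* avoids *a set $C\subseteq\Sigma^L$ if no member has a resolved vector in $C\setminus R(g)$.*

We call $N(f)\setminus N(g)$ the *petal* of $f$. The petals of a sunflower are nonempty and pairwise disjoint. Conversely, distinct vectors $f$ with the same number of $N$'s, with $R(f)\supseteq R(g)$ and with pairwise disjoint petals, form a sunflower with core $g$. Replacing a sunflower by its core produces a smaller set, which is a refinement.

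**Lemma 2.4** *If $H$ contains no $D$-sunflower and has a cover of size $s$, then $|H|\le(p+1)!\,D^p s$.*

**Proof:** The Erdős–Rado lemma [8] states that among more than $j!(D-1)^j$ sets of size $j$, there are $D$ whose pairwise intersections all coincide. Fix a vector $u$ of the cover. A vector $f$ with $u\in R(f)$ is determined by $N(f)$. If $D$ of these sets $N(f)$ have equal size and coinciding pairwise intersections, the vectors form a sunflower. So $u$ covers at most $\sum_{j=0}^p j!(D-1)^j\le(p+1)!D^p$ members of $H$. $\square$

**Lemma 2.5** *Let all vectors of $H$ have the same number of $N$'s. Given $H$, $C$ and $D\ge2$, we can in polynomial time either find a $D$-sunflower in $H$ that avoids $C$, or conclude that no $pD$-sunflower in $H$ avoids $C$.*

**Proof:** A core is determined by two members of its sunflower, so there are at most $|H|^2$ possible cores $g$. For each one, consider the vectors $f\in H$ with $R(f)\supseteq R(g)$ and $R(f)\cap C\subseteq R(g)$. Greedily choose a maximal collection of them with pairwise disjoint petals. If it has at least $D$ members, we are done. Otherwise, fewer than $pD$ positions meet the petals of all the vectors considered, and so no $pD$ of these petals are pairwise disjoint. $\square$

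**Theorem 2.6** *Let the alphabet be arbitrary. Given $F$ and $k\ge1$, we can in polynomial time either conclude that $\mathrm{opt}(F)>k$, or compute a refinement with $O(k^{p+1})$ vectors that has the same covers of size at most $k$ as $F$.*

**Proof:** A set of at most $k$ vectors that covers a $(k+1)$-sunflower must cover its core. Apply Lemma 2.5 with $C=\emptyset$, for each number of $N$'s, and replace $(k+1)$-sunflowers by their cores as long as any is found. The resulting set contains no $p(k+1)$-sunflower. If its size exceeds $(p+1)!\,(p(k+1))^pk$, then $\mathrm{opt}(F)>k$ by Lemma 2.4. $\square$

## 3 A Reduction Algorithm Based on Successive Approximation

In this section $p\ge2$ and $q\ge2$ are fixed, and hidden constants may depend on both.

**Theorem 3.1** *Let $k=\mathrm{opt}(F)$. Each of the following can be computed from $F$ in polynomial time:*

*(a) a faithful refinement with at most $k^p\,2^{O((\log\log k)^2)}$ vectors;*

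*(b) for any fixed $\epsilon>0$, a refinement $G$ with $\mathrm{opt}(G)\le(1+\epsilon)k$ and at most $k(\log k)^{O(1)}$ vectors, where the hidden constant also depends on $\epsilon$.*

We describe the algorithm first. We then prove the geometric fact on which it rests, and finally bound its error and its output size.

### 3.1 An Outline of the Algorithm

As preprocessing, choose a maximal set of pairwise incompatible vectors in $F$, and let $K$ be $q^p$ times its size. Its resolved vectors cover $F$, so
$$k\le K\le q^pk.$$
By Theorem 2.6, we may replace $F$ by a faithful refinement of size $n=O(K^{p+1})$. From now on $F$ denotes this refinement. Define
$$h=\lceil\log(q^pn)\rceil,\qquad \lambda=2q^p(h+p+1)^p,\qquad \Lambda=2ph\lambda,\qquad D_t=2^t\Lambda .$$
Then $|R(F)|\le2^h$ and $\Lambda=O((\log K)^{p+1})$.

Let $m_i=K/2^i$ for every integer $i$. The algorithm has rounds $i=1,\dots,I$, where $I=\lfloor\log K\rfloor+1$, so that $m_I<1$. Round $i$ produces a refinement $G_i$ of $F$ and a *candidate set* $C_i=R(G_i)$. For $i\le0$ we put $C_i=\emptyset$. We will prove that
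$$|T\setminus C_i|\le m_i\quad\text{for every optimal cover $T$ of $F$.}\tag{1}$$
For $i\le 0$ this holds because $|T|\le K$.

A round replaces sunflowers that may have far fewer than $k$ members. The smaller the sunflower, the more accurate the candidate set it is required to avoid. The details are in Figure 1. Every round starts again from $F$, and only the candidate sets are carried forward.

```
Procedure REFINE (F, i)
    G ← F;
    for j ← p downto 1 do                                  {phase j}
        for t ← ⌈i/2⌉ to h do
            while Lemma 2.5, applied to the vectors of G with j N's,
                  finds a D_t-sunflower S that avoids C_{i−t} do
                G ← (G \ S) ∪ {core of S};
    return(G)
end

Algorithm: REDUCE (F)
    for i ← 1 to I do
        G_i ← REFINE(F, i);  C_i ← R(G_i);
    return(G_I)
end
```

Figure 1: The reduction algorithm, after preprocessing.

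Each replacement decreases $|G|$, and $|C_i|\le q^pn$. The running time is therefore polynomial.

### 3.2 Covering the Cores of Sunflowers

If a cover misses the core of a sunflower, it must spend a separate vector on every member. We show that these vectors cannot be shared among many essentially different cores. For $z,x\in\Sigma^L$, let $\Delta(z,x)$ be the set of positions where they differ.

**Lemma 3.2** *Let $Z,X\subseteq\Sigma^L$ with $|Z|\le2^h$, and let $s\ge2h$. Suppose that for each $z\in Z$ there are at least $s$ vectors $x\in X$ whose sets $\Delta(z,x)$ are pairwise disjoint and have size at most $p$. Then*
$$|Z|\le 2(h+p+1)^p\,|X|/s.$$

**Proof:** For each proper prefix of a vector of $Z$, fix a *guess*: a most frequent next symbol among the vectors of $Z$ with that prefix. For $z\in Z$, let $M(z)$ be the set of positions where $z$ differs from the guess for its preceding prefix. At each such position, the number of vectors of $Z$ that still agree with $z$ drops by a factor of at least two. Hence $|M(z)|\le h$.

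Call a pair $(z,x)\in Z\times X$ *clean* if $|\Delta(z,x)|\le p$ and $\Delta(z,x)\cap M(z)=\emptyset$. By disjointness, each $z$ lies in at least $s-h\ge s/2$ clean pairs.

For a clean pair, call a position an *alarm* if $x$ differs there from the guess for the preceding prefix of $z$. The alarms are exactly the positions of $M(z)\cup\Delta(z,x)$, so there are at most $h+p$ of them. Number them from left to right, and record the numbers of those that lie in $\Delta(z,x)$. There are at most $(h+p+1)^p$ possible records.

The vector $x$ and the record determine $z$ from left to right. Indeed, the part of $z$ already found gives the next guess, and so tells us whether the next position is an alarm. At a recorded alarm, $z$ equals the guess. At every other position, it equals $x$. Thus each $x$ lies in at most $(h+p+1)^p$ clean pairs. Counting the clean pairs in both ways proves the lemma. $\square$

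**Lemma 3.3** *Let $X\subseteq\Sigma^L$ and $D\ge\Lambda$, and let $H$ be a set of fingerprint vectors with $R(H)\subseteq R(F)$. Suppose that every $g\in H$ is the core of a $D$-sunflower that is covered by $X\setminus R(g)$. Then $H$ has a cover of size at most $\lambda|X|/D$.*

**Proof:** Fix $g\in H$. For each member $f$ of its sunflower, choose $x_f\in(X\cap R(f))\setminus R(g)$. These $D$ vectors are distinct. Let $z_f$ be the vector of $R(g)$ that agrees with $x_f$ on $N(g)$. Then $\Delta(z_f,x_f)$ lies in the petal of $f$. Since $|R(g)|\le q^p$, some $z\in R(g)$ equals $z_f$ for at least $D/q^p$ members $f$.

Choose one such $z$ for each $g$, and let $Z$ be the set of chosen vectors. Then $Z$ covers $H$, and $|Z|\le|R(F)|\le2^h$. Now apply Lemma 3.2 with $s=D/q^p\ge2h$. $\square$

### 3.3 Analysis of the Algorithm

**Lemma 3.4** *For $1\le i\le I$, every optimal cover of $F$ can be extended to a cover of $G_i$ by adding at most $m_i$ vectors. Moreover, (1) holds.*

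**Proof:** We use induction on $i$, so assume (1) for all smaller indices. Let $T$ be an optimal cover of $F$. We follow round $i$ and add at most $m_i/p$ vectors per phase.

Suppose that $T'\supseteq T$ covers the current set $G$ at the start of phase $j$, and that $|T'\setminus T|\le m_i$. The cores created in this phase have fewer than $j$ $N$'s. Hence all members of the sunflowers replaced in the phase were present at its start, and $T'$ covers them.

Fix $t$. Let $H_t$ be the set of cores that are created in this phase with this value of $t$ and are not covered by $T'$. Put $X=T'\setminus C_{i-t}$. For $g\in H_t$, the set $T'$ misses $R(g)$, and the sunflower of $g$ avoids $C_{i-t}$. So this sunflower is covered by $X=X\setminus R(g)$. Since $t\ge1$, the induction hypothesis gives
$$|X|\le m_{i-t}+m_i\le2^{t+1}m_i.$$
By Lemma 3.3, $H_t$ has a cover of size at most
$$\frac{\lambda\,2^{t+1}m_i}{2^t\Lambda}=\frac{m_i}{ph}.$$
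There are at most $h$ values of $t$. Adding all these covers to $T'$ costs at most $m_i/p$ vectors and gives a cover of $G$ at the end of the phase.

After $p$ phases we have a cover $T^*\supseteq T$ of $G_i$ with $|T^*|\le k+m_i$. The set $T^*\cap C_i$ still covers $G_i$. It therefore covers $F$, and has at least $k$ elements. Consequently $|T\setminus C_i|\le|T^*\setminus C_i|\le m_i$. $\square$

**Lemma 3.5** *There is a constant $c\ge1$ such that, for $1\le i\le I$,*
$$|G_i|\le c\Lambda^p\Big(2^{(p-1)i}K+\sum_{1\le l\le i/2}2^{(p-1)(i-l)}\,|G_l|\Big).$$

**Proof:** Put $t_0=\lceil i/2\rceil$. For $t\ge t_0$, no $pD_t$-sunflower in $G_i$ avoids $C_{i-t}$. If $t\le h$, this follows from Lemma 2.5, because no vector with $j$ $N$'s is created during or after phase $j$. If $t>h$, it holds because $D_t>n$.

Let $A_t$ be the set of vectors that belong to some $2pD_t$-sunflower in $G_i$. These sets decrease with $t$ and are eventually empty. We count $G_i\setminus A_{t_0}$ and the sets $A_t\setminus A_{t+1}$ separately.

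The set $G_i\setminus A_{t_0}$ contains no $2pD_{t_0}$-sunflower. By Lemma 3.4 it has a cover of size at most $2K$. Lemma 2.4 bounds its size by $O(\Lambda^p2^{pt_0}K)$. This is $O(\Lambda^p2^{(p-1)i}K)$, since $p/2\le p-1$.

Now let $t\ge t_0$, and consider a $2pD_t$-sunflower in $G_i$ with core $g$. By the first paragraph, fewer than $pD_t$ of its members lack a resolved vector in $C_{i-t}\setminus R(g)$. Thus $g$ is the core of a $D_t$-sunflower covered by $C_{i-t}\setminus R(g)$. By Lemma 3.3, the set of all such cores has a cover of size at most $\lambda|C_{i-t}|/D_t$. This cover also covers $A_t$. The set $A_t\setminus A_{t+1}$ contains no $2pD_{t+1}$-sunflower, so Lemma 2.4 gives
$$|A_t\setminus A_{t+1}|=O\big(\lambda D_t^{\,p-1}|C_{i-t}|\big)=O\big(\Lambda^p2^{(p-1)t}|C_{i-t}|\big).$$
Put $l=i-t$, so that $l\le i/2$. We have $C_l=\emptyset$ for $l\le0$, and $|C_l|\le q^p|G_l|$ otherwise. Summing over $t$ completes the proof. $\square$

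The bound for round $i$ refers only to rounds up to $i/2$. The polylogarithmic loss is therefore incurred only $O(\log\log K)$ times, although there are about $\log K$ rounds.

**Proof of Theorem 3.1:** Let $a_i=|G_i|/(2^{(p-1)i}K)$ and $B=c\Lambda^pI=(\log K)^{O(1)}$. Lemma 3.5 says that
$$a_i\le c\Lambda^p\Big(1+\sum_{1\le l\le i/2}a_l\Big).$$
We claim that $a_i\le B^{1+\lfloor\log i\rfloor}$. The parenthesis has at most $I$ terms, and by induction each is at most $B^{\lfloor\log i\rfloor}$. This proves the claim, and hence
$$|G_i|\le2^{(p-1)i}K\,B^{1+\log i}.\tag{2}$$

For (a), take $i=I$. Since $m_I<1$, Lemma 3.4 shows that every optimal cover of $F$ covers $G_I$. So $G_I$ is faithful. As $2^I\le2K$ and $K\le q^pk$, inequality (2) gives the stated size.

For (b), we may assume $\epsilon<1$. Take $i=\min\{I,\lceil\log(q^p/\epsilon)\rceil\}$. Then either $m_i<1$ or $m_i\le\epsilon k$, so $\mathrm{opt}(G_i)\le(1+\epsilon)k$ by Lemma 3.4. Since $i$ is bounded by a constant, (2) gives the stated size. $\square$

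**Corollary 3.6** *For fixed $p\ge2$ and $q\ge2$, the problem has a kernel with $k^{p+o(1)}$ vectors. Moreover, every instance with optimum $k$ has a subset of at most $k^{p+o(1)}$ vectors whose optimum is also $k$.*

**Proof:** Given a pair $(F,k)$, compute $K$. If $K>q^pk$, then $\mathrm{opt}(F)>k$, and we output a fixed negative instance. Otherwise we output $(G_I,k)$.

For the second statement, take a minimal subset with optimum $k$. All its vectors are indispensable. By Lemma 2.2, it is contained in its own faithful refinement from Theorem 3.1(a). $\square$

With Theorem 2.6 in place of Theorem 3.1, the last argument gives a subset of $O(k^{p+1})$ vectors over any alphabet.

## 4 Lower Bounds

Let $p\ge2$. All our lower bounds come from one construction over the alphabet $\{0,\dots,r\}$. It gives binary instances when $r=1$, and gains a factor of $k$ when $r$ is proportional to $k$. We first show that vertex cover constraints can be added to an instance cheaply.

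**Lemma 4.1** *Let $F_0$ be an instance, and let $\Gamma$ be a graph with $e$ edges whose vertices are vectors of $\Sigma^L$. Suppose that adjacent vertices differ in three or four positions. Let $\mu$ be the least size of a cover of $F_0$ that also meets every edge of $\Gamma$. We can construct in polynomial time an instance $F$ with $\mathrm{opt}(F)=\mu+2e$. It consists of $F_0$, padded with zeros, and $5e$ vectors that depend only on $\Gamma$.*

**Proof:** Add one new position for each edge, and pad all existing vectors with zeros. For an edge $ab$, split $\Delta(a,b)$ into three nonempty groups of at most two positions. Add the five vectors below. An entry $a$ or $b$ means that the group is copied from that vector. At all positions not shown, the five vectors agree with $a$ and $b$.

| | group 1 | group 2 | group 3 | new position of $ab$ |
|---|---|---|---|---|
| $f_1$ | $a$ | $a$ | $a$ | $N$ |
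| $f_2$ | $N$ | $a$ | $a$ | 1 |
| $f_3$ | $b$ | $N$ | $a$ | 1 |
| $f_4$ | $b$ | $b$ | $N$ | 1 |
| $f_5$ | $b$ | $b$ | $b$ | $N$ |

Two of these vectors are compatible exactly when they are consecutive. The vector $a$ covers $f_1$, and $b$ covers $f_5$. If either is present, two more vectors cover the remaining four. Hence $\mathrm{opt}(F)\le\mu+2e$.

Conversely, let $T$ be an optimal cover of $F$. Call a vector of $T$ *private* to $ab$ if it is nonzero in the new position of $ab$. Such a vector covers only vectors among these $f_1,\dots,f_5$, and by optimality it is private to just one edge. A vector that is not private to $ab$ covers none of $f_2,f_3,f_4$. It covers $f_1$ only if it is $a$, and $f_5$ only if it is $b$.

So at least two vectors are private to $ab$, and at least three are if $a,b\notin T$. Delete all private vectors, and add $a$ for each edge $ab$ with $a,b\notin T$. This shows that $\mu\le|T|-2e$. $\square$

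Write $[r]=\{1,\dots,r\}$. In the next lemma, each clause has three literals, which need not be distinct.

**Lemma 4.2** *Let $H_1,\dots,H_r$ be families of $p$-element subsets of a set $V$. Let $\Phi$ be a 3-CNF formula with $\sigma$ variables and clauses in total, whose variables include $x_v$ for $v\in V$ and $y_z$ for $z\in[r]$. Suppose that every satisfying assignment makes exactly one $y_z$ true. We can construct in polynomial time an instance $F$ over $\{0,\dots,r\}$ and an integer $k=\Theta(\sigma)$ such that the following are equivalent:*

*(i) $\mathrm{opt}(F)\le k$;*

*(ii) $\Phi$ has a satisfying assignment in which $\{v: x_v\text{ is true}\}$ contains no member of $H_z$, where $y_z$ is the true $y$-variable.*

*The instance has one vector $f_{z,E}$ for each $z\in[r]$ and $E\in H_z$. Its other vectors, and $k$, do not depend on the families $H_z$.*

**Proof:** Start with the usual graph for reducing 3-SAT to VERTEX COVER [13]. It has an edge between the two literals of each variable and a triangle for each clause. Each corner of a triangle is joined to the corresponding literal.

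Our vectors have a *selector* position, a position $*$, one position for each $v\in V$, and two positions for each vertex of the graph. Write $(z;S)$ for the vector with selector $z$, with 1's on the set $S$ of other positions, and with 0's elsewhere. Identify each vertex of the graph with $(0;S)$, where $S$ is its own pair of positions. Obtain $\Gamma$ by further joining the literal $\neg x_v$ to $(0;\{v\})$ for each $v$, and the literal $\neg y_z$ to $(z;\{*\})$ for each $z$. Adjacent vertices differ in three or four positions.

Let $F_0$ consist of the following vectors, with 0's in all positions not mentioned:

- for $v\in V$, the vector $\alpha_v$ with selector $N$ and a 1 at $v$;
- for $z\in[r]$, the vector $\beta_z$ with selector $z$ and an $N$ at $*$;
- for $z\in[r]$ and $E\in H_z$, the vector $f_{z,E}$ with selector $z$ and $N$'s on $E$.

Let $\kappa$ be $|V|+r$ plus the number of variables plus twice the number of clauses. We show that $\mu\le\kappa$ if and only if (ii) holds. Lemma 4.1 then finishes the proof, with $k=\kappa+2e$.

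Suppose that $T$ covers $F_0$, meets all edges of $\Gamma$, and has at most $\kappa$ elements. The sets $R(\alpha_v)$, the sets $R(\beta_z)$, the literal pairs and the triangles are pairwise disjoint. So $T$ consists of exactly two vertices of each triangle and exactly one element of each of the other sets. The chosen literals satisfy $\Phi$, since the omitted corner of each triangle forces its literal into $T$.

Let $y_z$ be true. Then $\neg y_z\notin T$, so $(z;\{*\})\in T$, and hence $(z;\emptyset)\notin T$. Let $E\in H_z$. Within the disjoint sets just listed, the only resolved vectors of $f_{z,E}$ are $(z;\emptyset)$ and the vectors $(z;\{v\})$ with $v\in E$. Thus $(z;\{v\})\in T$ for some $v\in E$. Then $(0;\{v\})\notin T$, so $\neg x_v\in T$. This proves (ii).

Conversely, take an assignment as in (ii), with $y_z$ true. Choose its true literals. In each triangle, omit one corner whose literal is true and choose the other two. Choose $(z;\{*\})$, and choose $(z';\emptyset)$ for every other $z'\in[r]$. Finally, choose $(0;\{v\})$ if $x_v$ is true and $(z;\{v\})$ otherwise. These $\kappa$ vectors cover $F_0$ and meet every edge of $\Gamma$. $\square$

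We will specify $\Phi$ by a Boolean circuit. The standard translation, with one new variable per gate, gives a formula of linear size. Its satisfying assignments restrict to exactly the inputs that the circuit accepts.

**Theorem 4.3** *For fixed $p\ge2$, there are binary instances with arbitrarily large optimum $k$ and $\Omega(k^p)$ indispensable vectors. Over alphabets of size $O(k)$, there are such instances with $\Omega(k^{p+1})$ indispensable vectors.*

**Proof:** Let $V=[m]$ with $m\ge p$, and let every $H_z$ consist of all $p$-element subsets of $V$. Let $\Phi$ say that exactly one $y_z$ and at least $p$ of the $x_v$ are true. A circuit of size $O(m+r)$ expresses this. Let $F$ and $k_0=\Theta(m+r)$ be given by Lemma 4.2.

Condition (ii) fails, so $\mathrm{opt}(F)>k_0$. If one set $E$ is removed from one family $H_z$, then (ii) holds: make $y_z$ true, and make $x_v$ true exactly for $v\in E$. Hence $\mathrm{opt}(F)=k_0+1$, and all $r\binom mp$ vectors $f_{z,E}$ are indispensable. Take $r=1$ for the first statement and $r=m$ for the second. $\square$

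By Lemma 2.2, the exponent in Theorem 3.1(a) is therefore optimal, with no complexity assumption. The same is true of the subset bound in Corollary 3.6. A general kernel need not be a refinement, so it requires a further argument. We begin by relating the number of vectors to the number of bits.

**Lemma 4.4** *Over any alphabet, the compatibility graph of $n\ge2$ fingerprint vectors has a description of $O(n\log n)$ bits that is computable in polynomial time.*

**Proof:** Treat each connected component separately, and choose a rooted spanning tree for it. If no vector of the component has an $N$ in some position, then all its vectors agree there, and we delete that position. At most $pn$ positions remain. In each of them, rename the symbols that occur as numbers from $\{0,\dots,n\}$, so that the known entries of the root become 0.

The root is now described by its at most $p$ missing positions. Every other vector is compatible with its parent, so the two strings differ in at most $2p$ positions. It is described by its parent and these changes, using $O(\log n)$ bits. $\square$

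**Theorem 4.5** *Fix $p\ge2$ and $\epsilon>0$, and assume that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Then BCMV($p$) has no kernel with $O(k^{p-\epsilon})$ vectors, and neither does the problem over any fixed larger alphabet. If the alphabet is part of the input, there is no kernel with $O(k^{p+1-\epsilon})$ vectors.*

**Proof:** We use the following case of a theorem of Bodlaender, Jansen and Kratsch [1, Theorem 6 of the arXiv version]. Suppose that any $t$ instances of SAT, each of length $\ell$, can be combined in polynomial time into one instance of a parameterized problem. Suppose that this instance has parameter $k=O(t^{1/d}\ell^{O(1)})$ and is positive exactly when at least one input is. Then, for every $\delta>0$, the problem has no polynomial-time compression to $O(k^{d-\delta})$ bits, into any language, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

The compatibility graph determines the optimum. By Lemma 4.4, a kernel with $O(k^{d-\epsilon})$ vectors would give such a compression with $\delta=\epsilon/2$. It remains to combine the instances, with $d=p$ for the binary alphabet and $d=p+1$ for unbounded alphabets. Fixed larger alphabets follow from the binary case, because unused symbols do not affect compatibility.

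Let $m=\lceil t^{1/d}\rceil$. Put $r=1$ if $d=p$, and $r=m$ if $d=p+1$. By repeating inputs, we may assume that there are $rm^p$ of them. Denote them by $w_{z,b}\in\{0,1\}^\ell$, where $z\in[r]$ and $b\in[m]^p$. Let
$$V=\big([m]\times[\ell]\times\{0,1\}\big)\ \cup\ \big(\{2,\dots,p\}\times[m]\big).$$
The family $H_z$ consists of the sets
$$\{(b_1,s,1-w_{z,b}[s]),\ (2,b_2),\dots,(p,b_p)\}\qquad(b\in[m]^p,\ s\in[\ell]).$$
For $b\in[m]^p$ and $w\in\{0,1\}^\ell$, define
$$U(b,w)=\{(b_1,s,w[s]):s\in[\ell]\}\cup\{(2,b_2),\dots,(p,b_p)\}.$$
Then $U(b,w)$ contains no member of $H_z$ if and only if $w=w_{z,b}$.

Let $\Phi$ say that exactly one $y_z$ is true, and that $\{v:x_v\text{ is true}\}=U(b,w)$ for some $b$ and some $w$ encoding a satisfiable formula. As additional inputs, the circuit takes $w$, a satisfying assignment for it, and the indicator vectors of $b_1,\dots,b_p$. Its size is $O(m\,\ell^{O(1)})$. Condition (ii) of Lemma 4.2 now holds exactly when some $w_{z,b}$ is satisfiable. That lemma gives the required instance, with $k=O(t^{1/d}\ell^{O(1)})$. $\square$

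## 5 Concluding Remarks

For fixed $p\ge2$, the number of vectors needed to preserve the optimal clusterings has exponent $p$ over a fixed alphabet and $p+1$ over unbounded alphabets. In this sense, binarizing the signals saves one power of $k$. The result is asymptotic. The thresholds $D_t$ are far too large for data sets of the size considered in [9], and we make no claim about practical performance.

A factor of $2^{O((\log\log k)^2)}$ remains between Theorems 3.1 and 4.3. We do not know whether a binary instance can have $\omega(k^p)$ indispensable vectors. Also, Corollary 3.6 shows that $k^{p+o(1)}$ of the original clones attain the optimum, but our algorithm outputs vectors in which some missing values have been filled in. It would be interesting to know whether such a subset of the clones can itself be found in polynomial time.
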